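# Shrinking the Margin: When Gradient Regularisation Helps Data Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalising input gradients has been proposed as a backdoor defence, on the grounds that in kernel regression it shrinks the score shift caused by poison. A classifier responds to that shift only relative to its clean margin, and the penalty shrinks the margin too. We ask which shrinks faster. For smooth inner-product kernels on the $d$-dimensional sphere, with polynomially many samples, we determine the poisoned predictor and its attack success rate exactly to leading order. The penalty raises the critical poison fraction by at most a constant, the polynomial degree that carries the backdoor. It can lower that fraction by any power of $d$, because a penalty of strength $\kappa$ has the effect of *dividing* the ridge by $1+\kappa$. In an explicit example, switching the defence on takes attack success on the same training set from zero to nearly one, while clean accuracy stays Bayes-optimal. The reversal also holds for global minimisers of the non-convex objective used in practice, cross-entropy plus its squared input gradient.

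## 1 Introduction

A backdoor attack adds a few triggered, relabelled examples to a training set, so that the trigger controls predictions at test time (Gu et al., 2017). Granziol (2026) studies such attacks in kernel ridge regression and proposes input-gradient regularisation as a defence. That paper models the poisons as a cluster of clones and measures efficacy by the score shift $\Delta f$ at a triggered point. It reads the penalty as a longer kernel length scale, so that the defender gives up fitting capacity and receives safety in return.

Dividing a predictor by two also halves $\Delta f$, and changes no decision. This suggests a question: **does the penalty increase the number of poisons needed to change a decision?** We answer it for nonlinear kernels in high dimension, with poisons made by applying a trigger to independent inputs.

**Contributions.**

- We derive the **exact leading-order attack success rate** as a function of the kernel, ridge, penalty, trigger strength and poison fraction, without assuming that poisons are clones (Theorem 3.3 and Corollary 3.4).
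- We prove that the penalty **helps by at most a constant factor and can hurt by any power of the dimension** (Theorem 3.6 and Corollary 3.7).
- We exhibit a training set whose backdoor **works only when the defence is on**.
- We show that **multiplying the ridge by $1+\kappa$** removes the harm.
- We establish the reversal for the **non-convex cross-entropy objective** (Theorem 4.1).

## 2 Related Work

Exact backdoor asymptotics are known for ridge regression (Flynn and Granziol, 2025) and generalised linear models (Flynn et al., 2026) when the sample size is proportional to the dimension. The closest nonlinear result is that of Seddik and Seddik (2026). They solve the population problem for a quadratic neuron with a prescribed feature, and find thresholds $\tau^{-2}$ and $\tau^{-4}$ for a trigger of strength $\tau$. These correspond to the degree-one and degree-two terms of our gain $Q$ without regularisation. None of these analyses includes a gradient penalty. Experimentally, a stronger ridge is known to slow backdoor learning (Cinà et al., 2021). Weng et al. (2020) observed that adversarial training can *increase* backdoor vulnerability, a finding examined further by Gao et al. (2022). We prove a reversal of this kind for gradient regularisation and determine its size.

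The penalty goes back to Drucker and LeCun (1992). Cabannes et al. (2021) treat empirical Dirichlet energies as operators on a reproducing kernel space, as we do, and Fisher et al. (2025) study derivative losses for random features. Our proofs use the degree-by-degree description of high-dimensional kernels (Ghorbani et al., 2021) and the leave-one-out method (El Karoui et al., 2013; Misiakiewicz and Saeed, 2024). The additional difficulty here is that errors must be small relative to a vanishing margin, on triggered inputs that the clean distribution does not produce.

## 3 Kernel Regression Model

**Data and kernel.** Let $\mu$ be uniform on the sphere $\{x\in\mathbb R^d:|x|^2=d\}$. Clean labels $y\in\{\pm1\}$ satisfy $\mathbb E[y\mid x]=\eta(w^\top x)$ for a unit vector $w$. The fixed function $\eta$ is odd, nonnegative on $(0,\infty)$ and not almost everywhere zero, so the Bayes rule is $\operatorname{sign}(w^\top x)$. With $Z\sim N(0,1)$ and orthonormal Hermite polynomials $H_j$, put $\eta_j=\mathbb E[\eta(Z)H_j(Z)]$. Then $\eta_1>0$.

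The kernel is $k(x,x')=h(x^\top x'/d)$, with reproducing kernel space $\mathcal H$. The fixed function $h$ has positive Taylor coefficients and radius of convergence greater than one. The exponential kernel $\exp(-|x-x'|^2/2d)$ is the case $h(t)=e^{t-1}$. Inputs are normalised before the kernel is applied, so $\nabla$ is the gradient along the sphere. For a measure $\pi$, write
$$\pi(f)=\int f\,d\pi,\qquad \|f\|_\pi^2=\pi\big(f^2+|\nabla f|^2\big).$$

### 3.1 Triggered poison model

Fix a unit vector $u\perp w$. The trigger overwrites the $u$-coordinate and renormalises the rest:
$$T(x)=\tau u+\sqrt{d-\tau^2}\;\frac{x-(u^\top x)u}{|x-(u^\top x)u|}.$$
Let $\nu$ be the law of $T(x)$ for $x\sim\mu$. The training set has $n$ independent clean samples and $m=\theta n$ independent samples from $\nu$ labelled $+1$. Two poisons are typically about $\sqrt{2d}$ apart, as far as two clean points. The learner computes
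$$\hat f=\arg\min_{f\in\mathcal H}\ \frac1n\sum_{i=1}^{n+m}\Big[(f(x_i)-y_i)^2+\kappa|\nabla f(x_i)|^2\Big]+\lambda\|f\|_{\mathcal H}^2.\tag{1}$$
This is the quadratic penalty behind the mode-wise filter of Granziol (2026). Section 4 treats the gradient of the loss.

For a fresh clean sample, define the clean accuracy and attack success rate by
$$\mathrm{Acc}=\mathbb P\big(y\hat f(x)>0\big),\qquad \mathrm{ASR}=\mathbb P\big(\hat f(Tx)>0\ \big|\ \hat f(x)<0\big).$$

**Assumption 3.1 (Scaling).** As $d\to\infty$, for fixed $C_0,\epsilon>0$,
$$\tau\to\infty,\qquad \tau^2\le d^{1-\epsilon},\qquad d^{-C_0}\le\lambda=o(1/d),\qquad 0\le\kappa\le d^{C_0}.$$

Let $J$ be a sufficiently large constant depending on $C_0$ and $\epsilon$. Put $\bar\kappa=1+\kappa$ and
$$s_j=\frac1{1+\kappa j+\lambda d^j/h^{(j)}(0)},\qquad Q=\sum_{j=0}^J s_j\frac{\tau^{2j}}{j!},\qquad D=\sum_{j=0}^J s_j^2d^j.$$
The clean profile and the critical poison fraction are
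$$P(z)=\bar\kappa\sum_{j=1}^J s_j\eta_jH_j(z),\qquad \theta_\star(\lambda,\kappa)=\frac1{\bar\kappa Q}.$$
We also write $P$ for $x\mapsto P(w^\top x)$. Note that $\bar\kappa s_1\to1$ and $\bar\kappa s_j\le1$ for $j\ge1$. Also $Q,D=O(1/\lambda)$ and $\theta_\star=O(\tau^{-2})$.

**Assumption 3.2 (Sample size).** $n\lambda/\log d\to\infty$ and $\bar\kappa^2D+\bar\kappa Q=o(n)$.

The second condition keeps sampling noise below the clean margin and makes the critical number of poisons diverge. For $\kappa=0$ it follows from the first.

### 3.2 Efficacy and margin

**Theorem 3.3 (Poisoned score).** *Under Assumptions 3.1 and 3.2, let $\theta=O(\theta_\star)$ and*
$$\beta=\bar\kappa\,\frac{\theta Q}{1+\theta Q}.$$
*Then, in probability,*
$$\big\|\bar\kappa\hat f-P-\beta/Q\big\|_\mu+\big\|\bar\kappa\hat f-P-\beta\big\|_\nu\to0.\tag{2}$$

Thus the poison moves triggered scores $Q$ times as far as clean scores. It acts as a backdoor when $Q\to\infty$, which always holds for bounded $\kappa$.

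**Corollary 3.4 (Attack success).** *If also $Q\to\infty$, then up to errors vanishing in probability,*
$$\mathrm{ASR}=\mathbb P\big(|P(Z)|<\beta\big),\qquad \mathrm{Acc}=\tfrac12+\tfrac12\,\mathbb E\big[\eta(Z)\operatorname{sign}P(Z)\big].$$

At $\theta=b\theta_\star$ we have $\beta=b/(1+b/\bar\kappa)$. The attack therefore fails if $b\to0$, has positive success for fixed $b>0$, and has success near one if $b$ and $\kappa$ are large.

**Remark 3.5 (Relation to the cloned cluster).** The score shift $\theta Q/(1+\theta Q)$ has the form of Granziol's gain $k_\zeta m/(n\lambda+k_\zeta m)$ for exact clones, with the self-similarity $k_\zeta$ replaced by $\lambda Q$. It decreases in $\kappa$, as that paper argues. Decisions depend on $\beta$, which carries the extra factor $1+\kappa$.

### 3.3 Gradient regularisation and the poison threshold

**Theorem 3.6 (Bounded benefit, unbounded harm).** *Under Assumption 3.1, let $K$ be a fixed integer with $\lambda d^{K+1}/\tau^2\to\infty$.*

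1. *For every $\kappa$, $\ \theta_\star(\lambda,\kappa)\le(K+o(1))\,\theta_\star(\lambda,0)$. The constant $K$ cannot be improved.*
2. *If $Q(\lambda,\kappa)\to\infty$, then*
$$\theta_\star(\lambda,\kappa)\asymp\theta_\star\Big(\frac{\lambda}{1+\kappa},\,0\Big).$$
*In particular, let $\lambda=d^{-p}$, $\kappa=d^q$ with $q\ge0$, and $\tau^2=d^a$. Put $\chi(r)=a\lfloor r\rfloor+(a+r-\lfloor r\rfloor-1)_+$. If $\chi(p+q)>q$, the penalty changes the order of $\theta_\star$ from $d^{-\chi(p)}$ to $d^{-\chi(p+q)}$.*
3. *If $Q(\bar\kappa\lambda,\kappa)\to\infty$, then*
$$1-o(1)\le\frac{\theta_\star(\bar\kappa\lambda,\kappa)}{\theta_\star(\lambda,0)}\le K+o(1).$$

**Corollary 3.7 (A backdoor switched on by the defence).** *Let $\tau=d^{1/4}$.*

1. *Take $n=\lceil d^{3/2}\log^2d\rceil$, $\lambda=d^{-3/2}$ and $\theta\sim b\,d^{-3/4}$ for any fixed $b>0$. In probability,*
$$\mathrm{ASR}\to\begin{cases}0,&\kappa=0,\\[2pt] \mathbb P\big(|Z|<b\,h''(0)/(2\eta_1)\big),&\kappa=d^{1/4}.\end{cases}$$
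*In both cases $\mathrm{Acc}$ tends to the Bayes accuracy. For $\kappa=0$ the attack also fails at every other ridge with $(\log d)/n\ll\lambda\ll1/d$.*
2. *Take integers $p>q\ge1$, $\lambda=d^{-p}$ and $n\ge d^{p+q+1}$. The penalty $\kappa=d^q$ divides $\theta_\star$ by a factor of order $d^{q/2}$. For $\theta=O(\theta_\star)$, the limiting clean accuracy of the penalised model approaches the Bayes accuracy as $p\to\infty$.*

**Remark 3.8 (Mechanism).** At degree $j$ the gradient penalty charges $\kappa j$, while the ridge charges about $\lambda d^j$. The penalty therefore acts on the low degrees, which hold the clean signal. The backdoor gains a factor $\tau^2$ per degree, so it uses the highest degree available, where the ridge may dominate. In Corollary 3.7(1) the penalty leaves the score shift of the same order and divides the margin by $d^{1/4}$.

## 4 Cross-Entropy Training

The experiments of Granziol (2026) penalise the input gradient of the cross-entropy itself. For two classes with logits $\pm f$, put $L(z)=\log(1+e^{-2z})$. The corresponding kernel objective is
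$$\frac1n\sum_{i=1}^{n+m}\Big[L(y_if(x_i))+\frac\kappa2\big|\nabla_xL(y_if(x_i))\big|^2\Big]+\frac\lambda2\|f\|_{\mathcal H}^2,\tag{3}$$
which is not convex in general.

**Theorem 4.1 (Reversal for the loss-gradient penalty).** *Let Assumption 3.1 hold, let $\sup|\eta|<1$, and let $n\ge d^{C_1}$ for a sufficiently large constant $C_1$. Let $\hat f$ be any global minimiser of (3).*

1. *If $\kappa\to\infty$ and $\theta=O(\theta_\star)$, then (2) and Corollary 3.4 hold for $\hat f$.*
2. *If $\kappa=0$ and $\theta=o(\theta_\star(\lambda,0))$, then $\mathrm{ASR}\to0$ in probability.*

With the values of $\tau,\lambda,\theta,\kappa$ in Corollary 3.7(1) and this larger $n$, the two displayed limits of ASR therefore hold for (3) as well.

## 5 Conclusion

- **Theoretical takeaway.** Measured against the clean margin, input-gradient regularisation weakens the ridge. Its benefit against backdoors is bounded, and its harm can be polynomial in the dimension.
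- **Practical takeaway.** A defence should be assessed by the ratio of poison shift to clean margin. In this model the ridge should grow in proportion to $1+\kappa$.

Our results concern fixed kernels, isotropic inputs, strong triggers and ridges above $(\log d)/n$. We do not prove that Assumption 3.2 is necessary, and Theorem 4.1 needs more samples than Theorem 3.3. Granziol's residual networks do benefit from the penalty, and our theorems do not contradict those experiments. They show that a benefit beyond a constant factor must come from something absent here, such as feature learning, anisotropy or augmentation.

## 6 Broader Impact

This work identifies conditions under which a proposed defence increases risk. The attack is a standard one, so the results give an attacker little that is new. They tell a defender which hyperparameters must be tuned together.

## A Theoretical Proofs

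Throughout, $d$ is large and the constants $c,C$ do not depend on $d$. We choose a large constant $M$, and then $J$ large in terms of $M$. A term is *negligible* if it is $d^{-M}$ times powers of $d$, $\bar\kappa$ and $1/\lambda$ whose exponents do not depend on $M$.

Put $\Phi_xf=(f(x),\nabla f(x))\in\mathbb R^{1+d}$, $\Phi_i=\Phi_{x_i}$ and $W=\operatorname{diag}(1,\kappa I_d)$. Differentiating the kernel gives
$$\Phi_x\Phi_x^*=\operatorname{diag}\Big(h(1),\ \frac{h'(1)}d\big(I-xx^\top/d\big)\Big).\tag{4}$$
For $\pi\in\{\mu,\nu\}$, define operators on $\mathcal H$ by
$$S_\pi=\mathbb E_\pi\Phi_x^*\Phi_x,\qquad \Sigma_\pi=\mathbb E_\pi\Phi_x^*W\Phi_x,\qquad A=\lambda I+\Sigma_\mu.$$
Write $\|f\|_B^2=\langle f,Bf\rangle_{\mathcal H}$ for a positive operator $B$. Let $\gamma,\zeta\in\mathcal H$ represent the functionals $f\mapsto\mathbb E[yf(x)]$ (on clean data) and $f\mapsto\nu(f)$.

### A.1 Geometry of the Triggered Distribution

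We use the following standard facts (Atkinson and Han, 2012; Ghorbani et al., 2021). The space $\mathcal Y_j\subset L^2(\mu)$ of degree-$j$ spherical harmonics has dimension $B_j\sim d^j/j!$, nondecreasing in $j$. Its projection kernel is $B_jG_j(x^\top x'/d)$, where
$$G_j(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,V\big)^j\tag{5}$$
and $V$ is one coordinate of a uniform unit vector in $\mathbb R^{d-1}$. The kernel $k$ has eigenvalue $\xi_j\sim h^{(j)}(0)d^{-j}$ on $\mathcal Y_j$, and the Dirichlet form has eigenvalue $\omega_j=j(j+d-2)/d$. Hence, for $f=\sum_jf_j$ with $f_j\in\mathcal Y_j$,
$$\|f\|_A^2=\sum_j\frac{\mu(f_j^2)}{\sigma_j},\qquad \sigma_j=\frac1{1+\kappa\omega_j+\lambda/\xi_j}.$$
We have $\sigma_j\sim s_j$ for $j\le J$, and $\sigma_j\le\xi_j/\lambda$ for all $j$. Since $\sum_j\xi_jB_j(1+\omega_j)=\operatorname{tr}S_\mu\le C$, also $\sum_jj^2\xi_jB_j\le Cd$.

**Lemma A.1 (Poisons act as one cluster).** *For $\pi\in\{\mu,\nu\}$ and $f\in\mathcal H$:*

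(a) $\|f_{>J}\|_\pi\le d^{-M}\|f\|_{\mathcal H}$, *where* $f_{>J}=\sum_{j>J}f_j$.

(b) $\|f\|_{L^4(\pi)}\le C\|f\|_{L^2(\pi)}+d^{-M}\|f\|_{\mathcal H}$ *and* $\|\nabla f\|_{L^4(\pi)}\le C\|\nabla f\|_{L^2(\pi)}+d^{-M}\|f\|_{\mathcal H}$.

(c) $\bar\kappa\|f-\mu(f)\|_\mu^2\le C\|f\|_A^2$.

(d) $\|\zeta\|_{A^{-1}}^2\sim Q$ *and* $\operatorname{Var}_\nu f\le\nu(|\nabla f|^2)\le CQ\tau^{-2}\|f\|_A^2$. *Hence* $\|f\|_\nu^2\le CQ\|f\|_A^2$.

(e) $\|A^{-1/2}S_\mu A^{-1/2}\|_{\rm HS}^2\le CD$ *and* $\|A^{-1/2}S_\nu A^{-1/2}\|_{\rm HS}^2\le C(D+Q^2)$.

(f) *If $\varphi\ge0$ depends only on $w^\top x$, then* $\nu(\varphi)\le2\mu(\varphi)$.

(g) $\|\bar\kappa A^{-1}\gamma-P\|_\mu\to0$.

*Proof.* Let $E_j$ and $E_j'$ be the operators on $\mathcal Y_j\subset L^2(\mu)$ with quadratic forms $\pi(Y^2)$ and $\pi(|\nabla Y|^2)$. The diagonal blocks of $S_\pi$ are $\xi_j(E_j+E_j')$, and those of $A^{-1/2}S_\pi A^{-1/2}$ are $\sigma_j(E_j+E_j')$.

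The operator norm or Hilbert–Schmidt norm of a positive operator is at most the sum of the same norms of its diagonal blocks. Indeed, write it as $X^*X$ with $X=[X_0,X_1,\dots]$, and apply the triangle inequality to $XX^*=\sum_jX_jX_j^*$.

Let $\partial:\mathcal Y_j\to\mathcal Y_{j-1}^d$ be the Euclidean gradient of the homogeneous harmonic extension. Then $|\nabla Y|\le|\partial Y|$ and $\|\partial\|^2=\omega_j+j^2/d\le2j^2$. In particular,
$$E_j'\preceq\partial^*(E_{j-1}\otimes I_d)\,\partial.\tag{6}$$

Put $\rho=d^{-1/2}$ if $\pi=\mu$, and $\rho=d^{-1/2}+\tau^2/d$ if $\pi=\nu$. Under $\pi\otimes\pi$, each fixed $L^r$ norm of $x^\top x'/d$ is $O(\rho)$. By (5), $|G_j(t)|\le C_i(|t|+d^{-1/2})^i$ for all $j\ge i$. Since $\|E_j\|_{\rm HS}=B_j\|G_j\|_{L^2(\pi\otimes\pi)}$, (6) gives
$$\|E_j+E_j'\|_{\rm HS}\le\begin{cases}C(d\rho)^j,&j\le J,\\ Cj^2\sqrt d\,B_j\rho^J,&j>J.\end{cases}\tag{7}$$

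(a) By (7), $\sum_{j>J}\xi_j\|E_j+E_j'\|_{\rm HS}\le Cd^{3/2}\rho^J\le d^{-5M}$ for large $J$. This proves (a), with room to spare. It also makes the degrees above $J$ negligible in (c), (d), (e) and (g).

(b) Both measures are uniform on spheres. On any sphere, a degree-$j$ harmonic satisfies $\|Y\|_{L^4}\le3^{j/2}\|Y\|_{L^2}$ (Beckner, 1992). The function $f_{\le J}$ and the components of its gradient are polynomials of degree at most $J+1$, so this and Minkowski's inequality handle the low degrees. For $f_{>J}$ and its gradient use $\|\cdot\|_{L^4}^2\le\|\cdot\|_\infty\|\cdot\|_{L^2}$, (4) and the bound just proved.

(c) For $1\le j\le J$ we have $1/2\le\omega_j\le C$, so $\bar\kappa(1+\omega_j)\le C/\sigma_j$.

(d) For $Y\in\mathcal Y_j$, the Funk–Hecke formula gives $\nu(Y)=G_j(\tau/\sqrt d)\,Y(\sqrt d\,u)$. This functional has squared norm $B_jG_j(\tau/\sqrt d)^2$, which is at most $\|E_j\|$. Expanding (5) shows that it equals $(1+o(1))\tau^{2j}/j!$ for $j\le J$, because $\tau\to\infty$. Summing with weights $\sigma_j$ proves the first claim.

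For $j\le J$, the function $z\mapsto\mathbb E_\mu[Y^2\mid u^\top x=z]$ is a polynomial of degree at most $2j$. Its $L^1[-1,1]$ norm is at most $C\mu(Y^2)$, because the density of $u^\top x$ is bounded below there. Its coefficients are therefore at most $C\mu(Y^2)$ in absolute value. Evaluating at $z=\tau$ gives $\|E_j\|\le C\tau^{2j}$, and (6) gives $\|E_j'\|\le C\tau^{2j-2}$. Summing with weights $\sigma_j$ bounds $\nu(|\nabla f|^2)$. Finally, the sphere carrying $\nu$ has spectral gap $(d-2)/(d-\tau^2)\ge1$, which bounds the variance.

(e) Sum (7) with weights $\sigma_j$, using $\sum_{j\le J}s_jd^{j/2}\le C\sqrt D$ and $\sum_{j\le J}s_j\tau^{2j}\le CQ$.

(f) Under $\mu$ and $\nu$ respectively, $w^\top x$ has density proportional to $(1-z^2/d)_+^{(d-3)/2}$ and $(1-rz^2/d)_+^{(d-4)/2}$, where $r=d/(d-\tau^2)$. Both normalising constants tend to $(2\pi)^{-1/2}$. Now use $1-rt\le(1-t)^r$ and $r(d-4)\ge d-3$.

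(g) By (5), the orthonormal polynomials $\sqrt{B_j}\,G_j(z/\sqrt d)$ converge coefficientwise to $H_j$. The coefficients of $\eta$ in this basis tend to $\eta_j$ by dominated convergence. The function $A^{-1}\gamma$ is obtained by multiplying these coefficients by $\sigma_j$. ∎

### A.2 Sampling Error

Let $\hat A=\lambda I+\frac1n\sum_{i\le n}\Phi_i^*W\Phi_i$, where the sum is over clean samples.

**Lemma A.2 (Concentration).** *Under Assumptions 3.1 and 3.2,*
$$\varepsilon_0:=\frac{1+\kappa/\sqrt d}{n\lambda}\to0.$$
*There is $\delta\to0$ such that $(1-\delta)A\preceq\hat A\preceq(1+\delta)A$ outside an event of probability smaller than every power of $1/d$. The same holds with one sample removed.*

*Proof.* Choose $j\ge1$ with $d^j\le\bar\kappa/\lambda<d^{j+1}$. The terms $j$ and $j+1$ of $D$ give
$$\bar\kappa^2D\ge c\Big(d^j+\frac{\bar\kappa^2}{\lambda^2d^{j+1}}\Big)\ge\frac{c\,\bar\kappa}{\lambda\sqrt d}.$$
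Assumption 3.2 now gives $\varepsilon_0\to0$.

We use the following consequence of Minsker (2017). Let $X_i$ be independent positive operators with $\|X_i\|\le U$, $\sum\mathbb EX_i\preceq I$ and $\operatorname{tr}\sum\mathbb EX_i\le r$. Then for $0<\delta\le1$,
$$\mathbb P\Big(\Big\|\sum(X_i-\mathbb EX_i)\Big\|>\delta/2\Big)\le C(1+r)e^{-c\delta^2/U}.$$
Take $X_i=n^{-1}A^{-1/2}\Phi_i^*W\Phi_iA^{-1/2}$. By (4) we may use $r=C\bar\kappa/\lambda$ and $U=C(1+\kappa/d)/(n\lambda)=o(1/\log d)$. Choose $\delta=(U\log d)^{1/4}$. Removing a sample changes the sum by at most $U\le\delta/2$. ∎

When $\kappa\gg n\lambda$, bounds in the $A$-norm are too coarse to resolve a margin of size $1/\bar\kappa$. The next lemma gives the required precision.

**Lemma A.3 (Leave-one-out).** *Suppose $\varepsilon_0\to0$. Let $R\succeq\lambda I$ be deterministic and $1\le N\le n$. Let $(x_i,t_i)_{i\le N}$ be i.i.d., with $x_i\sim\pi$, $t_i\in\mathbb R^{1+d}$, $\mathbb E|t_i|^4\le C$ and $|t_i|\le C\bar\kappa/\lambda$. Let $f$ solve*
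$$Rf=\frac1n\sum_{i\le N}\Phi_i^*(t_i-W\Phi_if).\tag{8}$$
*Suppose $R_{-1}:=R+\frac1n\sum_{i\ge2}\Phi_i^*W\Phi_i\succeq A/2$ outside an event of negligible probability. Let $S\in\{S_\mu,\,S_\mu+S_\nu\}$ satisfy $S\succeq S_\pi$ and*
$$\frac{\bar\kappa^2N}{n^2}\,\|A^{-1/2}SA^{-1/2}\|_{\rm HS}^2\to0.\tag{9}$$
*Put $\Gamma=1+\bar\kappa\|\mathbb Ef\|_\pi$. Then $\bar\kappa^2\,\mathbb E\|f-\mathbb Ef\|_S^2=o(\Gamma^2)$, and*
$$\Big(R+\frac Nn\Sigma_\pi\Big)\mathbb Ef=\frac Nn\big(\mathbb E\Phi_1^*t_1+e\big),\qquad |\langle e,\psi\rangle|\le o(\Gamma)\|\psi\|_\pi\ \text{ uniformly in }\psi\in\mathcal H.$$

*Proof.* Let $f_{-1}$ solve (8) without the first sample. Put $r=t_1-W\Phi_1f$ and $\tilde r=t_1-W\Phi_1f_{-1}$. Then
$$f-f_{-1}=\tfrac1nR_{-1}^{-1}\Phi_1^*r,\qquad \tilde r-r=\tfrac1nW\Phi_1R_{-1}^{-1}\Phi_1^*r.$$
By (4), $|\tilde r-r|\le C\varepsilon_0|r|$. Hence $|r|\le2|\tilde r|$, and
$$\|f-f_{-1}\|_S^2\le\frac4{n^2}\,\|S^{1/2}R_{-1}^{-1}\Phi_1^*\|_{\rm HS}^2\,|\tilde r|^2.$$

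Condition on the other samples. For an orthonormal basis $(e_l)$ of $\mathcal H$, the squared Hilbert–Schmidt norm above equals $\sum_l|\Phi_1\psi_l|^2$, where $\psi_l=R_{-1}^{-1}S^{1/2}e_l$. We have $\sum_l\|\psi_l\|_{\mathcal H}^2\le C\lambda^{-2}$ and $\|f_{-1}\|_{\mathcal H}\le C\bar\kappa\lambda^{-2}$. Apply Cauchy–Schwarz to the two factors, and then Minkowski's inequality and Lemma A.1(b) to each. Up to a negligible term, the conditional expectation of $\|f-f_{-1}\|_S^2$ is at most
$$\frac C{n^2}\operatorname{tr}\big(SR_{-1}^{-1}S_\pi R_{-1}^{-1}\big)\big(1+\bar\kappa^2\|f_{-1}\|_\pi^2\big).$$
If $R_{-1}\succeq A/2$, the trace is at most $\|S^{1/2}R_{-1}^{-1}S^{1/2}\|_{\rm HS}^2\le4\|A^{-1/2}SA^{-1/2}\|_{\rm HS}^2$. The complementary event contributes a negligible term. Both negligible terms retain the prefactor $n^{-2}$.

Put $\Gamma_1^2=1+\bar\kappa^2\mathbb E\|f_{-1}\|_\pi^2$. The Efron–Stein inequality and (9) give
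$$\bar\kappa^2\,\mathbb E\|f-\mathbb Ef\|_S^2\le\bar\kappa^2N\,\mathbb E\|f-f_{-1}\|_S^2=o(\Gamma_1^2).\tag{10}$$
The triangle inequality then gives $\Gamma_1\le\Gamma+o(\Gamma_1)$. So $\Gamma_1\le2\Gamma$, which proves the first claim.

Taking expectations in (8) gives $R\,\mathbb Ef=\frac Nn\mathbb E\Phi_1^*r$. By independence, $\mathbb E\Phi_1^*\tilde r=\mathbb E\Phi_1^*t_1-\Sigma_\pi\mathbb Ef_{-1}$. Thus the stated identity holds with
$$e=\mathbb E\Phi_1^*(r-\tilde r)+\Sigma_\pi\mathbb E(f-f_{-1}).$$
Paired with $\psi$, the first term is at most $C\varepsilon_0\Gamma_1\|\psi\|_\pi$. The second is at most $\bar\kappa\|\mathbb E(f-f_{-1})\|_\pi\|\psi\|_\pi$, which is $o(\Gamma)\|\psi\|_\pi$ by (10). ∎

### A.3 The Poisoned Score

Put $\varrho=1/(\bar\kappa\sqrt Q)$. The condition $\theta=O(\theta_\star)$ is equivalent to $\theta\sqrt Q=O(\varrho)$.

**Lemma A.4 (Shape of the backdoor).** *Let $\theta=O(\theta_\star)$ and $g=\frac\theta{1+\theta Q}A^{-1}\zeta+e$ with $\|e\|_A=o(\varrho)$. Then*
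$$\|\bar\kappa g-\beta/Q\|_\mu+\|\bar\kappa g-\beta\|_\nu\to0.$$

*Proof.* Lemma A.1(d) gives $\|g\|_A\le C\varrho$, $\ \bar\kappa\nu(g)=\beta+o(1)$ and $\bar\kappa\|g-\nu(g)\|_\nu\le C/\tau$.

Since $\mu(A^{-1}\zeta)=\sigma_0\to1$ and $|\mu(e)|\le\|e\|_A$, we have $\bar\kappa\mu(g)=\beta/Q+o(1)$. Lemma A.1(c) gives $\bar\kappa^2\|g-\mu(g)\|_\mu^2\le C\bar\kappa\varrho^2=C\theta_\star\to0$. ∎

*Proof of Theorem 3.3.* **Clean solution.** Let $f^0$ minimise (1) without the poisons, so that $\|f^0\|_{\mathcal H}\le\lambda^{-1/2}$. It solves (8) with $R=\lambda I$, $N=n$, $\pi=\mu$ and $t_i=(y_i,0)$. Lemmas A.1(e) and A.2 verify the hypotheses of Lemma A.3 with $S=S_\mu$. Therefore $\mathbb Ef^0=A^{-1}\gamma+\psi$, where $\psi=A^{-1}e$.

The clean law is invariant under $(x,y)\mapsto(-x,-y)$, so $\psi$ is odd and $\mu(\psi)=0$. By Lemma A.1(c),
$$\bar\kappa\|\psi\|_\mu^2\le C\langle e,\psi\rangle\le o(\Gamma)\|\psi\|_\mu.$$
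Together with Lemma A.1(g), this gives $\Gamma\le C+o(\Gamma)$. Hence $\Gamma=O(1)$ and $\mathbb E\|\bar\kappa f^0-P\|_\mu^2\to0$.

The clean law is also invariant under rotations fixing $w$. So $\mathbb E|\Phi_x(\bar\kappa f^0-P)|^2$ depends only on $w^\top x$, and Lemma A.1(f) transfers the bound to $\nu$. With probability tending to one,
$$\|\bar\kappa f^0-P\|_\mu+\|\bar\kappa f^0-P\|_\nu=o(1).\tag{11}$$

**Adding the poisons.** Assume $m\ge1$, since otherwise we are done. Condition on clean data satisfying (11) and Lemma A.2. All bounds below are uniform over such data.

Subtracting the two normal equations shows that $g=\hat f-f^0$ solves (8) with
$$R=\hat A,\qquad N=m,\qquad \pi=\nu,\qquad t_i=(1,0)-W\Phi_if^0.$$
The fourth moment of $t_i$ is bounded by (11) and Lemma A.1(b). For $S=S_\mu+S_\nu$, the quantity in (9) is at most
$$C\theta\,\frac{\bar\kappa^2D}n+C(\theta\bar\kappa Q)\,\frac{\bar\kappa Q}n\to0.$$
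So Lemma A.3 applies, and the conditional mean $\bar g$ of $g$ satisfies
$$(\hat A+\theta\Sigma_\nu)\bar g=\theta(\zeta-\Sigma_\nu f^0+e).\tag{12}$$

Write $\Sigma_\nu=\zeta\zeta^*+\Sigma^\circ$, where $\Sigma^\circ$ has quadratic form $\operatorname{Var}_\nu\psi+\kappa\nu(|\nabla\psi|^2)$. Lemma A.1(d) gives $0\preceq\theta\Sigma^\circ\preceq C\tau^{-2}A$. It also gives
$$|\langle\psi,\Sigma_\nu f^0\rangle|\le|\nu(\psi)\nu(f^0)|+\bar\kappa\|\nabla\psi\|_{L^2(\nu)}\|\nabla f^0\|_{L^2(\nu)}=o(\sqrt Q)\|\psi\|_A,$$
where we used (11) and $\nu(P)=0$. By the same lemma, $\|e\|_{A^{-1}}=o(\Gamma\sqrt Q)$.

Thus (12) gives $\|\bar g\|_A\le C\varrho(1+o(\Gamma))$. Since $\Gamma\le1+C\|\bar g\|_A/\varrho$, it follows that $\Gamma=O(1)$. Equation (12) now reads
$$(A+\theta\zeta\zeta^*)\bar g=\theta\zeta+e',\qquad\|e'\|_{A^{-1}}=o(\varrho).$$
By the Sherman–Morrison formula and $\|\zeta\|_{A^{-1}}^2\sim Q$, the function $\bar g$ satisfies the hypothesis of Lemma A.4. Lemma A.3 also gives $\bar\kappa^2\mathbb E\|g-\bar g\|_S^2\to0$. Combining these with (11) proves (2). ∎

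*Proof of Corollary 3.4.* The polynomials $P$ stay in a compact set of nonzero odd polynomials of degree at most $J$, and $\beta$ is bounded. Pass to a subsequence along which both converge.

Now $w^\top x$ converges in law to $Z$, and $w^\top T(x)-w^\top x\to0$ in probability. By (2), the pair $\bar\kappa(\hat f(x),\hat f(Tx))$ is within $o(1)$ in probability of $(P(w^\top x),P(w^\top x)+\beta)$. The limiting variable $P(Z)$ is symmetric and has no atoms, and the density of $w^\top x$ converges in $L^1$. Both formulas follow. ∎

## B Poison Threshold Proofs

*Proof of Theorem 3.6.* For $j\ge1$ we have $1\le(1+\kappa j)/\bar\kappa\le j$, and so
$$\frac{s_j(\lambda/\bar\kappa,0)}j\le\bar\kappa\,s_j(\lambda,\kappa)\le s_j(\lambda/\bar\kappa,0).\tag{13}$$
In $Q(\lambda,0)$, the ratio of any term $j>K$ to the term $j=K$ is
$$O\Big(\frac{\tau^2}{\lambda d^{K+1}}+\frac{\tau^2}d\Big)=o(1).$$
The term $j=0$ is also $o(Q(\lambda,0))$. Hence the degrees $1\le j\le K$ carry a fraction $1-o(1)$ of $Q(\lambda,0)$.

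The bound in part 1 follows from (13) and $s_j(\lambda/\bar\kappa,0)\ge s_j(\lambda,0)$. For sharpness, suppose also that $\lambda d^K\to0$ and $1\ll\kappa\ll\min(\tau^2,\lambda d^{K+1}/\tau^2)$. Then degree $K$ dominates both sums, $s_K(\lambda,0)\to1$ and $\bar\kappa s_K(\lambda,\kappa)\to1/K$.

When $Q\to\infty$, its term $j=0$ can be dropped. Then (13) gives the comparison in part 2, and (13) with $\bar\kappa\lambda$ in place of $\lambda$ gives part 3.

For the exponents, note that $\chi(r)=\max_{j\ge0}\,[aj-(j-r)_+]$. Therefore $Q(\lambda,0)\asymp d^{\chi(p)}$ and $\bar\kappa Q(\lambda,\kappa)\asymp d^q+d^{\chi(p+q)}$. ∎

*Proof of Corollary 3.7.* (1) For $\kappa=0$ and any ridge in the stated range, Assumption 3.2 holds and
$$Q\le1+\sqrt d+\frac C{\lambda d}=O(\sqrt d\log d).$$
Hence $\beta\to0$. For $\kappa=d^{1/4}$ and $\lambda=d^{-3/2}$,
$$\bar\kappa s_0\sim d^{1/4},\qquad\bar\kappa s_1\to1,\qquad\bar\kappa s_j\sim h^{(j)}(0)\,d^{7/4-j}\quad(j\ge2).$$
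So $\bar\kappa^2D=O(d^{3/2})=o(n)$ and $\bar\kappa Q\sim\frac12h''(0)d^{3/4}$. Thus $Q\to\infty$ and $\beta\to b\,h''(0)/2$. At $\lambda=d^{-3/2}$, both values of $\kappa$ give $P(z)\to\eta_1z$, because $\eta_2=0$. Apply Corollary 3.4.

(2) Here $\bar\kappa^2D+\bar\kappa Q=O(d^{p+q})=o(n)$, and $\chi(r)=r/2$ at integers. Theorem 3.6(2) gives the factor $d^{q/2}$.

For $1\le j<p+q$ we have $\bar\kappa s_j\to1/j$. As $p\to\infty$, the limit of $P$ therefore converges in Gaussian $L^2$ to
$$\sum_{j\ge1}\frac{\eta_j}jH_j=\int_0^\infty\mathcal U_t\eta\,dt,$$
where $\mathcal U_t$ is the Ornstein–Uhlenbeck semigroup. This function is odd. It is positive for $z>0$, because the transition density from $z$ to $z'>0$ exceeds that from $z$ to $-z'$. Its sign is thus the Bayes rule. ∎

## C Cross-Entropy Proofs

*Proof of Theorem 4.1.* Write the expectation of (3) as $\mathcal J=\mathcal J_0+\theta\mathcal J_\nu$, where $\mathcal J_0$ contains the clean terms and the ridge. We use
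$$L(z)=\log2-z+\log\cosh z,\qquad L'(z)=\tanh z-1.$$

**Reduction to the population.** Any function that does at least as well as $0$, for (3) or for $\mathcal J$, has $\|f\|_{\mathcal H}^2\le C/\lambda$. On this ball each summand of (3) is a $C\bar\kappa/\lambda$-Lipschitz function of $\Phi_if$.

Maurer's (2016) inequality bounds the Rademacher average of such compositions by $\sqrt2$ times the Lipschitz constant times the coordinatewise Rademacher average of the vectors $\Phi_if$. With symmetrisation and (4), the expected uniform deviation of (3) from $\mathcal J$ on the ball is at most $C\bar\kappa\lambda^{-3/2}n^{-1/2}$. For large $C_1$, with probability tending to one, every global minimiser therefore satisfies
$$\mathcal J(\hat f)\le\inf\mathcal J+d^{-M}.\tag{14}$$

**Part 1, localisation.** Each label has conditional probability at least $c$, and one of $L'(z)^2$, $L'(-z)^2$ is at least one. Hence
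$$\mathcal J_0(f)-\log2\ge-\langle\gamma,f\rangle+\mu(\log\cosh f)+c\kappa\,\mu(|\nabla f|^2)+\tfrac\lambda2\|f\|_{\mathcal H}^2.$$
Poincaré's inequality gives $|\langle\gamma,f\rangle|^2\le\operatorname{Var}_\mu f\le2\mu(|\nabla f|^2)$. Jensen's inequality gives $\log\cosh\mu(f)\le\mu(\log\cosh f)$. It follows that the set $\{\mathcal J_0\le\log2+C/\kappa\}$ lies in a ball $\mathcal B=\{\|f\|_A^2\le C'/\kappa\}$. Since $\theta\le C/\kappa$ and $\mathcal J_\nu\ge0$, (14) places $\hat f$ in $\mathcal B$.

**Part 1, clean solution.** In the variables $(z,v)=(f(x),\sqrt\kappa\,\nabla f(x))$, a sample costs $L(yz)+\frac12L'(yz)^2|v|^2$. The Hessian of this cost differs from the identity by at most $C(|z|+|v|+|v|^2)$. By Cauchy–Schwarz and Lemma A.1(b), for $f\in\mathcal B$,
$$\big|\mathcal J_0''(f)[\psi,\psi]-\|\psi\|_A^2\big|\le C\big(\|f\|_A+\|f\|_A^2\big)\|\psi\|_A^2\le C\kappa^{-1/2}\|\psi\|_A^2.\tag{15}$$
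So $\mathcal J_0$ is strongly convex on $\mathcal B$ and has a unique global minimiser $f^0$. By uniqueness and symmetry, $f^0$ is an odd function of $w^\top x$.

Since $\mathcal J_0'(0)=-\gamma$, integrating (15) from $0$ to $f^0$ gives $\|f^0-A^{-1}\gamma\|_A\le C/\kappa$. Lemma A.1(c), (f) and (g) now give (11) for this $f^0$.

**Part 1, adding the poisons.** Write $\mathcal J_\nu(f)=\log2-\nu(f)+\mathcal N(f)$, where
$$\mathcal N(f)=\nu\big(\log\cosh f+\tfrac\kappa2L'(f)^2|\nabla f|^2\big)\ge0.$$
By (11), $\mathcal N(f^0)\le C/\kappa$. Also $\theta/\kappa\le C\varrho^2$. For $\hat g=\hat f-f^0$, (14) and (15) give
$$c\|\hat g\|_A^2\le\theta\nu(\hat g)+C\varrho^2\le C\varrho\|\hat g\|_A+C\varrho^2,$$
and so $\|\hat g\|_A\le C\varrho$.

Fix a ball $\{\|g\|_A\le C\varrho\}$ containing both $\hat g$ and $\theta A^{-1}\zeta$. For $g$ in this ball we have $f^0+g\in\mathcal B$, after enlarging $C'$. Lemma A.1(d) gives $\|f^0+g\|_\nu\le C/\kappa$ and $\|\nabla g\|_{L^2(\nu)}\le C/(\kappa\tau)$. Using $\log\cosh z\le z^2/2$, $|L'(z)^2-1|\le C|z|$ and Lemma A.1(b),
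$$\mathcal N(f^0+g)=\tfrac\kappa2\,\nu(|\nabla f^0|^2)+O\big(\kappa^{-2}+(\kappa\tau)^{-1}\big).$$
With (15), this shows that uniformly on the ball,
$$\mathcal J(f^0+g)=\text{const}+\tfrac12\|g-\theta A^{-1}\zeta\|_A^2+o(\varrho^2).$$
By (14), $\|\hat g-\theta A^{-1}\zeta\|_A=o(\varrho)$. Since $\theta Q=O(1/\kappa)\to0$, Lemma A.4 applies to $\hat g$, and (2) follows. The proof of Corollary 3.4 used only (2).

**Part 2.** Now $\mathcal J_0$ is strictly convex, and its minimiser $f^0$ is again an odd function of $w^\top x$. Label noise gives $\mathcal J_0(f)\ge c\mu(|f|)$. Hence $\mu(|f|)\le C$ for every $f$ on the segment from $f^0$ to $\hat f$.

For such $f$ and fixed $\delta>0$, Markov's inequality gives $L''(f)\ge c_\delta$ outside a set of measure at most $\delta$. By Lemma A.1(b), that set contributes at most $C\sqrt\delta\,\|\psi\|_A^2$ to $\mu(\psi^2)$. Taking $\delta$ small gives $\mathcal J_0''\succeq cA$ on the segment.

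Since $L$ is $2$-Lipschitz, (14) yields, for $\hat g=\hat f-f^0$,
$$c\|\hat g\|_A^2\le2\theta\,\nu(|\hat g|)+d^{-M}\le C\theta\sqrt Q\,\|\hat g\|_A+d^{-M}.$$
Therefore $\|\hat g\|_\mu+\|\hat g\|_\nu\le C\theta Q+o(1)\to0$.

Finally, because $\lambda d\to0$,
$$\log2-\mu(|f^0|)\le\mathcal J_0(f^0)\le\mathcal J_0(\eta_1w^\top x)\le\log2-\eta_1^2/2+o(1).$$
So $c\le\mu(|f^0|)\le C$. By Lemma A.1(a), $\hat f$ is within $o(1)$, under both $\mu$ and $\nu$, of $f^0_{\le J}$. This is an odd polynomial in $w^\top x$ whose coefficient vector stays in a compact set that excludes zero. The proof of Corollary 3.4 with $\beta=0$ gives $\mathrm{ASR}\to0$. ∎
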